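# A SHORT PROOF OF SCHRIJVER'S THEOREM ON TOTAL DUAL INTEGRALITY AND CROSS-FREE FAMILIES

Claude

*Autonomous unpublished manuscript*

Schrijver proved that a system of $\{0,\pm1\}$-inequalities indexed by sets, together with bounds on the variables, is totally dual integral if it satisfies certain sign conditions and an uncrossing condition. We give a short proof of this theorem, under the same hypotheses. After uncrossing, one explicit formula rounds an optimal dual solution to an integer optimal one. The proof uses no tree representations, network matrices or total unimodularity. Its only prerequisite is linear programming duality.

*Key words:* Total Dual Integrality, Cross-Free Family, Uncrossing, Rounding, Edmonds–Giles.

## 1. Introduction

Consider a system $Ax\le b$ and the pair of linear programs

$$\max\{wx \mid Ax\le b\}=\min\{yb\mid y\ge 0,\ yA=w\}. \tag{1}$$

The system is *totally dual integral* if, whenever $w$ is integral and the optima exist, some integer vector $y$ attains the minimum. If in addition $A$ and $b$ are integral, then every nonempty face of $\{x\mid Ax\le b\}$ contains an integer point (Hoffman [6], Edmonds and Giles [3]).

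Schrijver [12] found a sufficient condition for total dual integrality that unifies, among others, the models of Edmonds and Giles [3], Frank [4], Hoffman and Schwartz [8], and Lawler and Martel [9]. His proof, the only one of the full theorem that we know, first uncrosses an optimal dual solution. It then passes through three theorems:

- a cross-free family can be represented by a directed tree [3];
- the network matrices of directed trees are totally unimodular [14];
- linear programs with a totally unimodular matrix and integer right hand side have integer optimal solutions, when they have optimal solutions [7].

The textbook proof of the Edmonds–Giles case [13, Chapter 60] takes the same route. Abdi, Cornuéjols and Zambelli [1] give another proof of that case, starting from the box-total dual integrality of the intersection of two base systems.

Here the three theorems are replaced by a formula. If $z$ is an optimal dual solution with cross-free support, then

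$$\bar z(S)=\lfloor p(S)+z(S)\rfloor-\lfloor p(S)\rfloor$$

is an integer optimal one, where $p(S)$ is the total $z$-weight of the other sets that contain $S$ or its complement. The reason is that each column sum of the constraint matrix, weighted by $z$ or by $\bar z$, telescopes.

Uncrossing is due to Lucchesi and Younger [11], Lovász [10], and Edmonds and Giles [3]. Our first step is Schrijver's version of it, shortened by complementary slackness. Rounding partial sums is also an old device (see Bartholdi, Orlin and Ratliff [2]), as is its extension to potentials in a graph. Indeed, $p$ can be read as a potential on the tree of [3]. Our contribution is to define the rounding from the sets alone and to verify it directly from Schrijver's axioms.

Let $V$ be a finite set. The *sides* of $S\subseteq V$ are $S$ and $V\setminus S$. Two sets $S,T\subseteq V$ *cross* if $T$ neither contains a side of $S$ nor is contained in one. This is the usual notion: $S\not\subseteq T\not\subseteq S$, $S\cap T\ne\emptyset$ and $S\cup T\neq V$. A collection with no crossing pair is *cross-free*.

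## 2. Total dual integrality by rounding

The data are those of [12]: a collection $\mathscr C$ of subsets of $V$, functions $f:\mathscr C\to\mathbb R$ and $h:\mathscr C\to\{0,\pm1\}^n$, and bounds $b\in(\mathbb R\cup\{-\infty\})^n$ and $c\in(\mathbb R\cup\{+\infty\})^n$. Each $h(S)$ is a row vector. An infinite bound imposes no constraint, and its dual variable is taken to be zero.

There are two hypotheses. The first concerns signs. For all $j$ and all $S,T,U\in\mathscr C$:

$$\begin{aligned}
&\text{(a) if } h(S)_j,\,h(T)_j\neq0 \text{ and } S\subseteq T, \text{ then } h(S)_j=h(T)_j;\\
&\text{(b) if } h(S)_j,\,h(T)_j\neq0, \text{ and } S\cap T=\emptyset \text{ or } S\cup T=V, \text{ then } h(S)_j=-h(T)_j;\\
&\text{(c) if } h(S)_j,\,h(U)_j\neq0, \text{ then } h(T)_j\ne0 \text{ in each of the cases}\\
&\qquad S\subseteq T\subseteq U,\quad S\subseteq T\subseteq V\setminus U,\quad V\setminus S\subseteq T\subseteq U,\quad S\subseteq V\setminus T\subseteq U.
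\end{aligned}\tag{2}$$

The second allows uncrossing. Each ordered pair $S,T$ of crossing sets in $\mathscr C$ has sets $S',T'\in\mathscr C$ with $S'\subsetneq S$ and

$$\bigl(h(S)+h(T)-h(S')-h(T')\bigr)x\le f(S)+f(T)-f(S')-f(T')\quad\text{whenever } b\le x\le c. \tag{3}$$

The system in question is

$$b\le x\le c,\qquad h(S)x\le f(S)\quad(S\in\mathscr C). \tag{4}$$

**Theorem** (Schrijver [12]). *Under hypotheses* (2) *and* (3), *the system* (4) *is totally dual integral.*

For $z\in\mathbb R^{\mathscr C}$ write $zh:=\sum_S z(S)h(S)$ and $zf:=\sum_S z(S)f(S)$. For the system (4), equation (1) becomes

$$\max\{wx\mid x \text{ satisfies (4)}\}=\min\{y_1c-y_2b+zf\mid y_1,y_2,z\ge0,\ y_1-y_2+zh=w\}. \tag{5}$$

As in [12], the Theorem and the result of [3, 6] quoted after (1) together give the following.

**Corollary.** *Assume* (2) *and* (3), *and let $f$ and the finite entries of $b$ and $c$ be integral. Then every nonempty face of the polyhedron* (4) *contains an integer point. For integral $w$, both optima in* (5), *if they exist, are attained by integer vectors.*

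**Proof of the Theorem.** Let $w$ be an integer vector for which the optima in (5) exist, and let $x^*$ attain the maximum. Call $S\in\mathscr C$ *tight* if $h(S)x^*=f(S)$. Let $K$ be the convex cone of row vectors $u$ for which $x^*$ maximizes $ux$ over $b\le x\le c$. That is,

$$K=\{u\mid u_j\le0 \text{ if } x^*_j<c_j,\ \text{ and } u_j\ge0 \text{ if } x^*_j>b_j\}. \tag{6}$$

By complementary slackness, $z$ is part of an optimal solution $y_1,y_2,z$ of the minimum if and only if

$$z\ge0,\qquad z(S)=0 \text{ unless } S \text{ is tight},\qquad w-zh\in K. \tag{7}$$

In that case $y_1$ and $y_2$ may be taken to be the positive and negative parts of $w-zh$. So it suffices to find an integer solution of (7).

*Uncrossing.* Among the solutions of (7), choose $z$ to minimize

$$\sum_{S\in\mathscr C}\bigl(1-2^{-|S|}\bigr)z(S). \tag{8}$$

This linear program is feasible and bounded below by $0$, so $z$ exists. We show that $\mathscr F:=\{S\mid z(S)>0\}$ is cross-free.

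Suppose that $S,T\in\mathscr F$ cross, where $|S|\le|T|$. Take $S',T'$ from (3), and put $d:=h(S)+h(T)-h(S')-h(T')$. For $b\le x\le c$ we have

$$dx\le f(S)+f(T)-f(S')-f(T')\le dx^*,$$

the second inequality because $S,T$ are tight and $x^*$ satisfies (4). Hence $d\in K$. Taking $x=x^*$ gives equality throughout, so $S'$ and $T'$ are tight.

Subtract $\varepsilon:=\min\{z(S),z(T)\}$ from $z(S)$ and from $z(T)$, then add $\varepsilon$ to $z(S')$, and then to $z(T')$. This adds $\varepsilon d$ to $w-zh$, so (7) still holds. But (8) decreases, since

$$2^{-|S'|}+2^{-|T'|}>2\cdot2^{-|S|}\ge2^{-|S|}+2^{-|T|}.$$

This contradicts the choice of $z$.

*Rounding.* For $S,T\in\mathscr F$, say that $T$ *covers* $S$ if $T\ne S$ and $T$ contains a side of $S$. For $S\in\mathscr F$ define

$$p(S):=\sum_{T\text{ covers }S}z(T),\qquad \bar z(S):=\lfloor p(S)+z(S)\rfloor-\lfloor p(S)\rfloor, \tag{9}$$

and put $\bar z(S):=0$ for $S\notin\mathscr F$. Using only (2) and the fact that $\mathscr F$ is cross-free, we shall prove that

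$$|(\bar zh)_j-(zh)_j|<1\quad\text{for each } j. \tag{10}$$

This will finish the proof. Indeed, $\bar z$ is integral and nonnegative, and it vanishes outside $\mathscr F$. By (10), the integer $(w-\bar zh)_j$ is nonnegative if $(w-zh)_j$ is nonnegative, and nonpositive if $(w-zh)_j$ is nonpositive. So $w-\bar zh\in K$ by (6), and $\bar z$ satisfies (7).

To prove (10), fix $j$. Call $S\in\mathscr F$ *positive* if $h(S)_j=1$, *negative* if $h(S)_j=-1$, and *active* in either case.

First, *an inactive set $T\in\mathscr F$ covers all active sets or none.* For suppose that $S,U$ are active and that $T$ covers $S$ but not $U$. Then $T$ contains a side of $S$ and, as it does not cross $U$, lies in a side of $U$. The four possibilities are the four cases of (2)(c), the last one with $S$ and $U$ interchanged. So $T$ is active, a contradiction. Let $\alpha$ be the total $z$-weight of the inactive sets that cover all active sets.

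Next, put $S^*:=S$ if $S$ is positive, and $S^*:=V\setminus S$ if $S$ is negative. Let $S,T$ be distinct active sets.

- If they have the same sign, then by (2)(b) $T$ neither contains nor lies in $V\setminus S$. So $T$ is comparable with $S$, and $T$ covers $S$ exactly when $T\supseteq S$.
- If they have opposite signs, then by (2)(a) $T$ neither contains nor lies in $S$. So $T$ is comparable with $V\setminus S$, and $T$ covers $S$ exactly when $T\supseteq V\setminus S$.

In both cases $S^*$ and $T^*$ are comparable. Moreover, a positive $T$ covers $S$ exactly when $T^*\supseteq S^*$, and a negative $T$ covers $S$ exactly when $T^*\subseteq S^*$.

List the active sets as $S_1,\dots,S_k$ with $S_1^*\supseteq\dots\supseteq S_k^*$. A tie can occur only between a positive set and its negative complement, and we then list the positive one first. Thus *the active sets covering $S_i$ are the positive sets before it and the negative sets after it.*

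For $i=0,\dots,k$ put

$$q_i:=\alpha+\sum_{l\le i,\ S_l\text{ positive}}z(S_l)+\sum_{l>i,\ S_l\text{ negative}}z(S_l).$$

If $S_i$ is positive, then $q_{i-1}=p(S_i)$ and $q_i=p(S_i)+z(S_i)$. If $S_i$ is negative, these two values are interchanged. In either case

$$z(S_i)h(S_i)_j=q_i-q_{i-1},\qquad \bar z(S_i)h(S_i)_j=\lfloor q_i\rfloor-\lfloor q_{i-1}\rfloor.$$

Summing over $i$ gives $(zh)_j=q_k-q_0$ and $(\bar zh)_j=\lfloor q_k\rfloor-\lfloor q_0\rfloor$. These numbers differ by less than $1$, which is (10). $\square$

**Remark.** Hassin observed (see [12]) that the requirement $S'\subsetneq S$ can be weakened: it is enough that $S'$ precede $S$ in some fixed linear order of $\mathscr C$. Our proof gives this version too, on reading $|S|$ as the position of $S$ in that order.

## 3. Applications

The estimate (10) holds for every $z\ge0$ with cross-free support, provided that $h$ satisfies (2). We record what it says in two special cases.

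I. *Laminar families.* Suppose that the sets in $\mathscr F$ are nonempty and all miss one fixed element of $V$, as in Fulkerson's branching theorem. Then $T$ covers $S$ exactly when $T\supsetneq S$, and the members of $\mathscr F$ containing $S$ form a chain. So (9) says that

$$\sum_{T\supseteq S}\bar z(T)=\Bigl\lfloor\sum_{T\supseteq S}z(T)\Bigr\rfloor\qquad(S\in\mathscr F).$$

This is the familiar rounding of partial sums.

II. *Total unimodularity.* Take any cross-free $\mathscr F\subseteq\mathscr C$, and let $z$ be $\frac12$ on $\mathscr F$ and $0$ elsewhere. For $S\in\mathscr F$, the value $\bar z(S)$ is $1$ if an odd number of sets cover $S$, and $0$ otherwise. By (10),

$$\sum_{S\in\mathscr F}\bigl(2\bar z(S)-1\bigr)h(S)\in\{0,\pm1\}^n.$$

A splitting into two classes of this kind occurs, for directed cuts, in Lovász's proof [10] of the Lucchesi–Younger theorem. Ghouila-Houri [5] showed that a matrix is totally unimodular if every set of its rows has a signed sum with all entries in $\{0,\pm1\}$. So the total unimodularity of cross-free subsystems, on which the proof in [12] rests, is recovered as a by-product.

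## 4. Some final remarks

Each hypothesis has one task in the proof. Condition (3) makes the support cross-free. Conditions (2)(a) and (2)(b) arrange the active sets of a column in a chain, which corresponds to the tree path in [12]. Condition (2)(c) makes the remaining sets contribute only the constant $\alpha$.

The formula (9) involves only the sets and their weights, and not $h$, $f$, $b$, $c$ or $w$. Under (2) and for integral $w$, it converts any optimal dual solution supported by $m$ pairwise noncrossing sets into an integer optimal $\bar z$, using $O(m^2)$ inclusion tests, additions and roundings. We do not address the algorithmic problem, raised in [12], of solving (5) when $\mathscr C$ is given implicitly.

## References

[1] A. Abdi, G. Cornuéjols and G. Zambelli, "Arc connectivity and submodular flows in digraphs", arXiv:2310.19472 (2023).

[2] J.J. Bartholdi III, J.B. Orlin and H.D. Ratliff, "Cyclic scheduling via integer programs with circular ones", *Operations Research* 28 (1980) 1074–1085.

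[3] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs", *Annals of Discrete Mathematics* 1 (1977) 185–204.

[4] A. Frank, "Kernel systems of directed graphs", *Acta Scientiarum Mathematicarum* 41 (1979) 63–76.

[5] A. Ghouila-Houri, "Caractérisation des matrices totalement unimodulaires", *Comptes Rendus de l'Académie des Sciences (Paris)* 254 (1962) 1192–1194.

[6] A.J. Hoffman, "A generalization of max flow-min cut", *Mathematical Programming* 6 (1974) 352–359.

[7] A.J. Hoffman and J.B. Kruskal, "Integral boundary points of convex polyhedra", in: H.W. Kuhn and A.W. Tucker, eds., *Linear inequalities and related systems* (Princeton University Press, Princeton, 1956), pp. 223–246.

[8] A.J. Hoffman and D.E. Schwartz, "On lattice polyhedra", in: A. Hajnal and V.T. Sós, eds., *Combinatorics* (North-Holland, Amsterdam, 1978), pp. 593–598.

[9] E.L. Lawler and C.U. Martel, "Computing maximal 'polymatroidal' network flows", *Mathematics of Operations Research* 7 (1982) 334–347.

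[10] L. Lovász, "On two minimax theorems in graph", *Journal of Combinatorial Theory* (B) 21 (1976) 96–103.

[11] C.L. Lucchesi and D.H. Younger, "A minimax theorem for directed graphs", *Journal of the London Mathematical Society* (2) 17 (1978) 369–374.

[12] A. Schrijver, "Proving total dual integrality with cross-free families – a general framework", *Mathematical Programming* 29 (1984) 15–27.

[13] A. Schrijver, *Combinatorial optimization: Polyhedra and efficiency* (Springer, Berlin, 2003).

[14] W.T. Tutte, "Lectures on matroids", *Journal of Research of the National Bureau of Standards* 69B (1965) 1–47.
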